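\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Od}{\mathcal{O}}

\begin{document}

\title{Crowd Size, Predictability, and Unequal Success Deep in the
Efficient Phase of the Minority Game with Random Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The strategy-ranking theory describes the efficient phase of the Minority
Game (MG) as a mixture of crowded time steps and time steps decided by
chance. We analyse this picture rigorously for the MG with its original
$\pm1$ scoring and coin-toss tie breaking, with the history drawn at random
at each step. The results concern the stationary state of a typical draw of
strategies when $\alpha=2^m/N$ is below a small constant, so they include the
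thermodynamic limit. We prove that the theory gives the size of the crowd
with root-mean-square error $O(\sqrt N)$, uniformly in the memory $m$. For
two strategies per agent this yields $\sigma^2/N\sim1/(4\pi\alpha)$ as
$m\to\infty$ and $\alpha\to0$. We then prove, for two strategies and large
$m$, that the remaining time steps are nearly deterministic and leave a
permanent bias in the scores. Each side wins exactly half of the time after
every history, yet the predictability $H$ is at least a fixed fraction of
$\sigma^2$. The losses of the agents differ by amounts comparable to their
mean, and no function of the Hamming distance between an agent's strategies
accounts for these differences. The crowd formula is also proved for agents
who share strategies on a network of bounded degree. Real histories are not
covered.
\end{abstract}

\maketitle

\section{Introduction}

A theory of a competing population should derive the fluctuations of the
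whole from the decisions of its members. The Minority Game (MG) of Challet
and Zhang \cite{CZ} is the standard test case. When the number $N$ of agents
is large compared with the number $2^m$ of histories, the game is in its
efficient phase. The current history then gives no advantage to either side,
while crowds make the variance $\sigma^2$ of the attendance much larger than
for coin tossing \cite{Manuca,CM,crowd}. The quantities of interest are the
distribution of the attendance, its predictability $H$, and the success
rates of the agents. The replica and generating functional theories
\cite{CMZ,HC} use a payoff linear in the attendance, for which bounded scores
force $H=0$. The original payoff is one point per step, and produces frequent
ties between strategies.

The strategy-ranking theory (SRT) \cite{DR,Lo1} was devised for the original
payoff. Chan, Hui and Johnson \cite{CHJ} used it to obtain the distribution
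of the attendance and a closed expression for $\sigma^2$, proposed for all
$2^m\ll N$. The theory has two ingredients. When the current history has
occurred an odd number of times, a crowd of computable size forms. When it
has occurred an even number of times, the outcome is treated as a fair coin.
The second ingredient gives $H=0$, and makes an agent's success depend only
on the Hamming distance between her strategies. Such a dependence is seen in
simulations \cite{Manuca} and underlies the theory of networked populations
in Ref.~\cite{Lo2}.

The exact work known to us treats idealized or very large populations.
Acosta {\em et al.} \cite{FSMG} solved the game with one copy of every
possible agent. Wawrzyniak and Wi\'slicki \cite{WW} represented the herd
regime as a finite Markov chain and examined the effect of the strategy draw
on variance and predictability. Jefferies {\em et al.} \cite{JHJ} split the
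score dynamics into a restoring force and a quenched bias, and found
numerically that coin tosses seldom change the outcome. We use this splitting
below. None of these works controls the stationary state as $m\to\infty$ at
fixed $\alpha=2^m/N$.

In this paper we do so at small $\alpha$, for the random histories introduced
by Cavagna \cite{Cavagna}. The first ingredient of SRT turns out to be
correct and the second does not. The even steps are biased by the strategy
draw, and the following crowds amplify this bias to leading order in $H$ and
in the agents' losses. The difficulty is that the adaptive part of the
population's decision is as large as the fixed part, and might cancel it in
the long run. We exclude this by combining exact stationarity identities with
a count of all score patterns. Auxiliary functions for bounding stationary
averages \cite{GZ} and first-moment counts of metastable states \cite{BM} are
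both established ideas. What is new here is their combination, and the
particular function that makes it work.

\section{Model: The Minority Game with random histories}

There are $N$ agents, with $N$ odd, and $P=2^m$ histories. Put $\alpha=P/N$.
Agent $i$ holds $s\ge2$ strategies $a_{i1},\dots,a_{is}\in\{\pm1\}^P$, all
drawn independently and uniformly. At each step a history $\mu$ is drawn
uniformly, independently of everything else. Each agent plays entry $\mu$ of
a strategy with the most virtual points, breaking ties uniformly and
independently. Let $X$ be the sum of the actions, so that the fraction of
agents choosing $+1$ is $A=1/2+X/2N$. The winning action is $w=-\sgn X$. Each
strategy gains a point if it predicted $w$ and loses one otherwise.

A strategy $a$ therefore has $a\cdot U$ points, where $U\in\mathbb Z^P$
starts at $0$ and is updated by $U\to U+we_\mu$. For fixed strategies, $U$ is
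a Markov chain. The coordinate $U_\mu$ is odd exactly when $\mu$ has occurred
an odd number of times. Define
\begin{equation}
u_\mu=\begin{cases}\sgn U_\mu,&U_\mu\text{ odd},\\0,&U_\mu\text{ even},\end{cases}
\qquad \kappa=\|u\|^2,\qquad \Delta=U-u .
\end{equation}
Norms are Euclidean. A time step is odd or even according to the parity of
$U_\mu$ for the current history.

We write $\langle\cdot\rangle$ for stationary averages at fixed strategies,
$\E_c$ for the average over tie-breaking coins, and $\E,\Prob$ for averages
and probabilities over the strategies. The variance and the predictability
are
\begin{equation}
\sigma^2=\tfrac14\langle X^2\rangle,\qquad
H=\frac1{4P}\sum_\mu\langle X|\mu\rangle^2\le\sigma^2 .
\end{equation}
The success rate of agent $i$ is written $(1-r_i)/2$, and we call $r_i$ her
loss. For $s=2$, $d_i$ is the Hamming distance between her strategies. The
letters $c,C$ denote positive constants, independent of $m$ and $N$, whose
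values may change from line to line.

\section{Analytical results: Non-networked agents}

We state the results first and defer the proofs to the next two sections. Let
$S_1,\dots,S_s$ be independent sums of $\kappa$ fair signs, and put
\begin{equation}
\beta_\kappa=\frac1\kappa\,\E\max_r S_r,\qquad \beta_0=0,\qquad
\sigma_{\rm SRT}^2=\frac{N^2}{4}\sum_{\kappa=0}^P\binom P\kappa2^{-P}\,
\frac\kappa P\,\beta_\kappa^2 . \label{srt}
\end{equation}
For $s=2$ we have $\beta_\kappa=\binom{2\kappa}{\kappa}4^{-\kappa}$, and
these are Eqs.~(4) and (9) of Ref.~\cite{CHJ}.

\begin{theorem}\label{t1}
Fix $s\ge2$ and $L\ge1$. There are $\alpha_0,C>0$ such that, for every
$m\ge1$ and every odd $N$ with $\alpha\le\alpha_0$, the following holds with
probability at least $1-e^{-LP}$ over the strategies. The chain $U$ has a
unique stationary law, which gives the long-time averages, and
$\langle w|\mu\rangle=0$ for every $\mu$. The set of odd histories is a
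uniformly random subset, and
\begin{equation}
\big\langle(X-N\beta_\kappa u_\mu)^2\big\rangle\le CN . \label{main}
\end{equation}
In particular $|\sigma-\sigma_{\rm SRT}|\le C\sqrt N$.
\end{theorem}

Thus, up to an error of the size of the coin-toss noise, $|X|$ equals
$N\beta_\kappa$ with probability $\binom P\kappa2^{-P}\kappa/P$ and vanishes
otherwise. Let $e_s$ be the mean of the maximum of $s$ standard Gaussians.
Since $\sqrt\kappa\beta_\kappa\to e_s$,
\begin{equation}
\frac{\sigma^2}{N}=\frac{e_s^2}{4\alpha}
\big[1+O(\sqrt\alpha)+o_{m\to\infty}(1)\big],\qquad e_2^2=\frac1\pi .
\label{law}
\end{equation}
The dependence on $m$ noted in Ref.~\cite{CHJ} is therefore compatible with
scaling in $\alpha$.

Some upper bound on $\alpha$ is necessary. Put
$f_\mu=(sN)^{-1/2}\sum_{i,r}a_{ir}^\mu$. For a fixed choice of one strategy
per agent, with total action $X_\mu$ at history $\mu$, the variables
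$f_\mu\sgn X_\mu$ are independent and sub-Gaussian, with mean
$\E|X_\mu|/\sqrt{sN}\ge c$. With probability at least $1-s^Ne^{-cP}$ their
sum exceeds $cP/2$ for every choice. For large $\alpha$, $f\cdot U$ then has
a uniformly negative drift and the scores diverge.

The second theorem concerns what the fair-coin assumption misses.

\begin{theorem}\label{t2}
Let $s=2$. There is an absolute constant $c>0$ with the following property.
For every $\varepsilon>0$ there are $\alpha_1>0$ and $m_1$ such that, if
$m\ge m_1$ and $\alpha\le\alpha_1$, then with probability at least $1-1/P$
over the strategies:

(a) the winning action equals a fixed function of $(u,\mu)$, except on a
fraction at most $\varepsilon$ of the time steps;

(b) $H\ge c\,\sigma^2$;

(c) the mean of the losses $r_i$ lies between
$(1\pm\varepsilon)/\sqrt{2\pi P}$, and every function $g$ satisfies
\[
\frac1N\sum_i\big(r_i-g(d_i)\big)^2\ge\frac cP .
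\]
\end{theorem}

Given the history, then, the sign of $X$ is fair but its mean is typically of
the order of $\sigma$. The order parameter $H$ does not detect the efficient
phase for this payoff. Part (c) should be compared with the fair-coin theory,
in which the relative spread of the losses vanishes as $m\to\infty$, because
$d_i/P\to1/2$.

\section{Crowd formation: Key ideas and proof of Theorem~\ref{t1}}

Let $X_\mu(U)$ be the total action at history $\mu$ when the scores are $U$.
Let $b(U)\in\mathbb R^P$ be the mean, over strategies and coins, of the
strategy that one agent selects. We show that $X(U)$ is close to $Nb(U)$ for
all $U$ at once, and that $b$ is a restoring force. Individual histories may
violate antipersistence, but only a fraction $O(\alpha)$ of them on average.

\begin{lemma}\label{l1}
With probability at least $1-e^{-LP}$, for all $U$ and for $j=2,4$,
\[
\sum_\mu\E_c|X_\mu(U)-Nb_\mu(U)|^j\le(CNP)^{j/2}.
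\]
\end{lemma}

\begin{proof}
The coins contribute a sum of at most $N$ independent, bounded, centred
terms, with $j$th moment at most $CN^{j/2}$. It suffices to prove
$\sup_U\|\E_cX(U)-Nb(U)\|\le C\sqrt{NP}$.

For $I\subseteq\{1,\dots,s\}$, let $1_i^I(U)$ indicate that $I$ is the set of
best strategies of agent $i$. Then
$\E_cX=\sum_I|I|^{-1}\sum_{r\in I}\sum_ia_{ir}1_i^I(U)$. Fix $I$, $r$ and a
unit vector $f$. Put $g_i=a_{ir}\cdot f$ and
$T=\sup_U\sum_i[g_i1_i^I(U)-\E g_i1_i^I(U)]$.

Any $d\ge P$ agents define at most $s^2d$ hyperplanes in $U$, hence at most
$(Cd/P)^P$ sign patterns. The indicators thus form a class of VC dimension at
most $CP$. A class of VC dimension $D$ has covering numbers at most
$(C/\delta)^{CD}$ at radius $\delta$ in $L^2$ of any probability measure
(Ref.~\cite{VW}, Theorem 2.6.4). Apply this with weights $g_i^2/\|g\|^2$.
Dudley's entropy bound then gives, for independent fair signs $\epsilon_i$,
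\[
\E_\epsilon\sup_U\sum_i\epsilon_ig_i1_i^I(U)\le C\sqrt P\,\|g\| .
\]
Symmetrization and the bounded differences inequality give, for
$t=\sqrt\alpha$,
\[
\E e^{tT}\le\E\exp\big(Ct\sqrt P\|g\|+2t^2\|g\|^2\big)
\le e^{CP}\big(\E e^{3\alpha g_1^2}\big)^N\le e^{C'P},
\]
since $g_1$ is sub-Gaussian and $\alpha$ is small. Markov's inequality and a
union bound over $I$, $r$ and a $\frac12$-net of at most $5^P$ unit vectors
finish the proof.
\end{proof}

\begin{lemma}\label{l2}
For every $U\in\mathbb Z^P$:
(i) $b(u)=\beta_\kappa u$;
(ii) $b_\mu(U)\sgn U_\mu\ge c|U_\mu|/\|U\|$ if $U_\mu\neq0$;
(iii) $\|b(U)-b(u)\|^2\le C\min(1,\|\Delta\|^2/\kappa)$ if $\Delta\ne0$.
\end{lemma}

\begin{proof}
(i) By symmetry $b(u)$ is a multiple of $u$, and $u\cdot b(u)$ is the mean
best score.

(ii) Let $U_\mu=x>0$. Let $S,S'$ be the scores of the first two strategies
with coordinate $\mu$ omitted, and let $Y$ be the best score among strategies
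$2,\dots,s$. Changing $a_1^\mu$ from $-1$ to $+1$ never lowers the chance
that strategy 1 is selected, and raises it by at least $1/s$ if $|Y-S|\le x$.
Hence $b_\mu\ge\frac12\Prob(|Y-S|\le x)$. This event occurs if
$0\le S'\le S\le S'+x$, $a_2^\mu=1$, and all the other scores are
nonpositive. The last two conditions have probability at least $2^{1-s}$.
By Chebyshev's inequality $\Prob(0\le S\le2\|U\|)\ge3/8$. Divide this range
into at most $3\|U\|/x$ intervals of length $x$. By Cauchy--Schwarz, $S$ and
$S'$ fall in the same interval with probability at least $cx/\|U\|$.

(iii) Always $\|b\|\le\sqrt s$, so we may assume $4\le\|\Delta\|^2\le\kappa$.
The entries of $\Delta$ are even. There are thus disjoint sets $I_1,I_2$,
each of at least $\kappa/4$ odd histories, on which $\Delta=0$. The best
strategies for $U$ and for $u$ can differ only if, for some
$v=a_r-a_{r'}$ with $r\ne r'$, the event $D_v=\{|v\cdot u|\le|v\cdot\Delta|\}$
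occurs. Given all entries outside $I_l$, the bound on the largest binomial
probability gives
\begin{equation}
\Prob(D_v\mid\text{entries outside }I_l)\le C(1+|v\cdot\Delta|)/\sqrt\kappa .
\label{flip}
\end{equation}
Split a unit vector $f$ into its parts on $I_1$ and off $I_1$. Use $l=2$ for
the first part and $l=1$ for the second. Cauchy--Schwarz gives
$\E[|a\cdot f|1_{D_v}]\le C\|\Delta\|/\sqrt\kappa$ for each strategy $a$ of
the agent. Summing over $a$ and $v$ bounds $|f\cdot(b(U)-b(u))|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
For $U_\mu\ne0$, let $p_\mu$ be the probability that $|U_\mu|$ increases when
$\mu$ is drawn. This requires $|X_\mu-Nb_\mu|\ge N|b_\mu|$. By
Lemmas~\ref{l1} and \ref{l2}(ii),
\begin{equation}
\sum_\mu p_\mu|U_\mu|^j\le(C\alpha\|U\|^2)^{j/2}\le\delta_j\sum_\mu|U_\mu|^j,
\qquad \delta_2=C\alpha,\quad\delta_4=C^2\alpha^2P . \label{viol}
\end{equation}
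For $l=1,2$ let $V_{j,l}=\sum_\mu\sum_{k=l}^{|U_\mu|}k^j$. Since
$(x+1)^j\le16x^j$ for $x\ge1$, $P$ times the mean increment of $V_{j,l}$ is
at most
\begin{equation}
P\,1_{\{l=1\}}-\sum_{\mu:\,|U_\mu|\ge l}|U_\mu|^j
+17\delta_j\sum_\mu|U_\mu|^j . \label{drift}
\end{equation}

By Eq.~(\ref{viol}), every $U\ne0$ has a coordinate that can move towards
zero, so the origin is accessible from every state. Equation~(\ref{drift})
with $j=2$, $l=1$ and Foster's criterion give positive recurrence of the
origin and a unique stationary law. If $V,f,g\ge0$ and the mean increment of
$V$ is at most $g-f$, then $\langle f\rangle\le\langle g\rangle$
(Ref.~\cite{MT}, Chapter 14). When $17\delta_j\le1/2$, the case $l=1$ gives
$\langle\sum_\mu|U_\mu|^j\rangle\le2P$, and the case $l=2$ then gives
$\langle\|\Delta\|^2\rangle\le34\delta_jP$. We may always take $j=2$, and we
may take $j=4$ when $\alpha P\le1$. Hence
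\begin{equation}
\langle\|U\|^2\rangle\le2P,\qquad
\langle\|\Delta\|^2\rangle\le C\min(\alpha P,\alpha^2P^2). \label{mom}
\end{equation}
Each $U_\mu$ has mean increment zero, so $\langle w|\mu\rangle=0$. The
parities perform a simple random walk on the hypercube, so their stationary
law is uniform.

Now use Lemma~\ref{l2}(iii). The states with $\kappa\ge P/4$ contribute at
most $C\alpha$ to $\langle\|b(U)-b(u)\|^2\rangle$. The event
$\{\kappa<P/4,\ \Delta\ne0\}$ has probability at most
$\min(e^{-P/8},C\alpha^2P^2)\le C\alpha Pe^{-P/16}\le C\alpha$. With
Lemmas~\ref{l1} and \ref{l2}(i), the left side of Eq.~(\ref{main}) is at most
$CN+C\alpha N^2/P\le C'N$.
\end{proof}

\section{The even time steps: Key ideas and proof of Theorem~\ref{t2}}

The main task is to prove that $\|\langle u\rangle\|^2\ge cP$. We construct a
function $S$ of the score pattern whose time average is, up to a small error,
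a linear function of $\langle u\rangle$. We then show that, for a typical set
of odd histories, $S$ is of order $P$ and negative for {\em every} choice of
signs. No knowledge of which patterns the game actually visits is needed.

\subsection{Notation and uniform estimates}

From now on $s=2$ and $n=P/2$. The symbol $o(1)$ denotes a deterministic
quantity that vanishes as $P\to\infty$ and $\alpha\to0$ in any manner. All
exceptional events will have probability $O(e^{-cP^{1/3}})$. Put
\[
\eta_i=\frac{a_{i1}-a_{i2}}{\sqrt2},\qquad
\omega_i=\frac{a_{i1}+a_{i2}}{\sqrt2},\qquad
x_i[f]=\frac{\eta_i\cdot f}{\sqrt n},\qquad x_i=x_i[u].
\]
The entries of $\eta_i$ have variance one. Given $\omega_i$, its nonzero
entries have independent fair signs. Agent $i$ uses the strategy
$(\omega_i+s_i\eta_i)/\sqrt2$, where $s_i=\sgn(\eta_i\cdot U)$, or a coin at
a tie. By column $\mu$ we mean entry $\mu$ of all the strategies. Let $\Od$
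and $\Ev$ be the sets of odd and even histories. For a function $\phi$ define
\[
h_\mu=\frac1{\sqrt N}\sum_i\omega_i^\mu,\qquad
B_\mu[\phi]=\frac1{\sqrt N}\sum_i\eta_i^\mu\phi(x_i),\qquad
J_{\mu\nu}=\frac{1_{\{\mu\ne\nu\}}}{\sqrt{nN}}\sum_i\eta_i^\mu\eta_i^\nu .
\]
We write $B_\mu[x]$ when $\phi$ is the identity, so $B_\mu[x]=(Ju)_\mu$ for
$\mu\in\Ev$. We take $\sgn0=0$. Define $W=W(u)$ by $W_\mu=0$ on $\Od$, and on
$\Ev$ by
\begin{equation}
W_\mu=+1\ \text{ if } h_\mu+B_\mu[\sgn]<0,\qquad W_\mu=-1\ \text{ otherwise}.
\end{equation}
Here $h_\mu$ is the fixed part of the decision and $B_\mu[\sgn]$ the adaptive
part.

\begin{lemma}\label{l3}
Consider a deterministic family of at most $e^{C_0P}$ functions $F$ of one
agent's strategies, with $\E e^{|F|/C_0}\le C_0$ and $\E F^2\le\delta^2$.
With probability at least $1-e^{-P}$, all of them satisfy
\[
\Big|\frac1N\sum_iF_i-\E F\Big|\le C(\sqrt{\alpha\delta}+\alpha),
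\]
where $C$ depends only on $C_0$. In particular, for centred functions,
$\sqrt{n/N}\sum_iF_i$ is $O(P)$, and is $o(P)$ if $\delta=o(1)$.
\end{lemma}

\begin{proof}
For $|t|\le1/4C_0$, Cauchy--Schwarz gives
$\E e^{tF}\le1+t\E F+t^2\E[F^2e^{|tF|}]\le e^{t\E F+Ct^2\delta}$. Apply
Chernoff's bound with $|t|=\min(\sqrt{\alpha/\delta},1/4C_0)$ and a union
bound.
\end{proof}

The exponential condition holds for a bounded function times at most two
factors $x[f]$ with $\|f\|\le C\sqrt P$. If $F$ is linear in a vector $f$,
the conclusion extends to all $f$ in a cube, by using its vertices, or in a
ball, by using a net. Such vectors may then depend on the strategies. In this
way we also obtain the operator norm bounds
\begin{equation}
\|J\|\le C,\qquad \|(\eta_i^\mu)\|\le C\sqrt N,\qquad
\|((\eta_i^\mu)^2-1)\|\le C\sqrt N . \label{op}
\end{equation}
We use Lemma~\ref{l3} a bounded number of times, and work on the event where
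all these applications and Lemma~\ref{l1} hold.

\subsection{The even steps are nearly deterministic}

\begin{lemma}\label{l4}
With stationary probability $1-o(1)$, the winning action is $W_\mu-u_\mu$,
and $s_i=\sgn x_i$ for all but $o(N)$ agents.
\end{lemma}

\begin{proof}
By Eqs.~(\ref{viol}) and (\ref{mom}), odd steps with $w\ne-u_\mu$ and even
steps with $U_\mu\ne0$ have probability $O(\alpha)$. We may also restrict to
the $e^{O(P)}$ states with $|\kappa-n|\le n^{2/3}$ and
$\|\Delta\|^2\le\sqrt\alpha P$.

For each such state, Eq.~(\ref{flip}) shows that the event
$|\eta\cdot u|\le|\eta\cdot\Delta|$ has probability $o(1)$. By
Lemma~\ref{l3} it holds for only $o(N)$ agents. These include all tied agents
and all agents with $s_i\ne\sgn x_i$. In particular the coins contribute
$o(\sqrt N)$ to $X$ in root mean square.

Next apply Lemma~\ref{l3} to $x[f]\,(\sgn(\eta\cdot U)-\sgn x)$, with $f$ any
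sign vector on $\{\mu:U_\mu=0\}$. These functions are centred and have
$\delta=o(1)$. We get
\[
\sum_{\mu:\,U_\mu=0}\E_c\big|\sqrt{2/N}\,X_\mu(U)-h_\mu-B_\mu[\sgn]\big|=o(P).
\]
Finally, fix $u$ and the odd columns. The variables $h_\mu+B_\mu[\sgn]$,
$\mu\in\Ev$, are independent. By the Berry--Esseen theorem each lies in
$[-\delta,\delta]$ with probability at most $C\delta$, if
$\delta\ge N^{-1/2}$. The probability that some $u$ has more than
$\varepsilon P$ such histories is at most $6^P(C\delta)^{\varepsilon P}$. Let
$\delta\to0$ slowly and take $\varepsilon=C/\ln(1/\delta)$.
\end{proof}

This proves part (a).

\subsection{A function whose average measures the bias}

We first choose some parameters. Let $Z$ be a standard Gaussian, with
distribution function $\Phi$, and let
$\mathcal N=x\,d/dx-d^2/dx^2$. For a number $q$ and a function $\chi$ with
$\E\chi'(Z)=0$, put
\begin{equation}
\psi=qx-\chi,\qquad G=(1+\mathcal N)\psi+qx,\qquad
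V=\E\psi'(Z)^2=q^2+\E\chi'(Z)^2 .
\end{equation}
Expand $\sgn=\sum_{k\ \rm odd}g_k\phi_k$ in orthonormal Hermite polynomials.
These satisfy $\mathcal N\phi_k=k\phi_k$, and
$\sum_kg_k^2\rho^k=(2/\pi)\arcsin\rho$. Multiplying by $\rho$ and integrating
over $[0,1]$ gives $\sum_kg_k^2/(k+2)=1/4$. Hence
\[
c_*:=\frac9{10}g_1^2+\sum_{k\ge3}\frac{k+1}{k+2}\,g_k^2=\frac34+\frac7{15\pi}.
\]
Take $q=3g_1/(10c_*)$ and $\chi=-c_*^{-1}\sum_{k\ge3}g_k\phi_k/(k+2)$. Then
$\E[G(Z)\sgn Z]=1$ and $\E G(Z)^2+V+\E\chi(Z)^2=1/c_*=1.1129\ldots$

Smooth functions of compact support are dense in the domain of $\mathcal N$.
Approximate $\chi$ by one, subtract its linear Hermite component, and rescale
$(q,\chi)$ slightly. We obtain a $\chi$ with bounded derivatives of orders
one to three, with $\E\chi'(Z)=0$, such that
\begin{equation}
\E[G(Z)\sgn Z]=1,\qquad \E G(Z)^2+V+\E\chi(Z)^2\le1.114 . \label{par}
\end{equation}
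Since $\E G(Z)^2\ge1$, we have $V\le0.114$.

Let $\theta=\sqrt{\pi/32}$, so that $\theta\,\E|Z|=1/4$. For a large constant
$K$ put $\gamma(h)=h1_{\{|h|\le K\}}$ and
\begin{equation}
M_\pm(h)=\exp\big\{\tfrac12\E(\gamma G(Z)\pm\theta Z)^2\big\}\,
\Phi\big(\mp(h+\gamma)-\tfrac14\big).
\end{equation}
For $|h|\le K$ let $\lambda=\frac12\ln(M_-/M_+)$ and $M=2\sqrt{M_+M_-}$.
Otherwise let $\lambda=0$ and $M=M_++M_-$. The functions $\gamma$, $\lambda$
and $\ln M$ are bounded, and for all real $\tau$
\begin{equation}
M_+e^{\lambda+\tau\gamma}+M_-e^{-\lambda-\tau\gamma}
=M\cosh(\tau\gamma)\le Me^{\tau^2\gamma^2/2}. \label{cosh}
\end{equation}

Write $\gamma_\mu=\gamma(h_\mu)$ and $\lambda_\mu=\lambda(h_\mu)$. For
$u\in\{0,\pm1\}^P$ and a sign vector $w$ on $\Ev$, define
\begin{align}
S(u,w)&=\sum_{\mu\in\Ev}\big\{\gamma_\mu B_\mu[G]+\theta w_\mu B_\mu[x]
+\lambda_\mu w_\mu\big\}-Q(u,w)+Y(u), \label{S}\\
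Q(u,w)&=\frac1{\sqrt{nN}}\sum_i\psi'(x_i)
\sum_{\mu\ne\nu\in\Ev}\gamma_\mu w_\nu\eta_i^\mu\eta_i^\nu,\nonumber\\
Y(u)&=R[\chi]-\theta\,u\cdot Ju,\qquad
R[\phi]=\frac1{\sqrt N}\sum_i\sum_{\mu\in\Od}\gamma_\mu\eta_i^\mu\,
\phi\Big(x_i-\frac{\eta_i^\mu u_\mu}{\sqrt n}\Big).\nonumber
\end{align}

\begin{lemma}\label{l5}
We have $|S|\le CP$ for all $u,w$, and
\[
\langle S(u,W)\rangle=(\lambda+qJ\gamma)\cdot\langle u\rangle+o(P).
\]
\end{lemma}

\begin{proof}
Regard $\gamma$ as an arbitrary vector in $[-K,K]^P$. Apart from
$\lambda\cdot w$, each term of $S$ has the form $\sqrt{n/N}\sum_iF_i$, with
$F$ centred and allowed in Lemma~\ref{l3}. For $R[\chi]$, note that
$F=x[\gamma1_\Od]\chi(x)+O(1)$. Thus $|S|\le CP$. The same argument, with $w$
ranging over the ball of radius $\sqrt P$, shows that $S$ is
$C\sqrt P$-Lipschitz in $w$.

When an odd history is drawn, $u_\mu$ becomes $0$. When an even history is
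drawn, $u_\mu$ becomes a sign $w'_\mu$ that depends on $U$ and the coins. By
Lemma~\ref{l4} and Eq.~(\ref{mom}), $\langle\|w'-W\|^2\rangle=o(P)$.
Stationarity gives $\langle\mathcal L_{w'}\Psi\rangle=0$ for every function
$\Psi(u)$, where
\[
\mathcal L_w\Psi=\sum_{\mu\in\Od}[\Psi(u-u_\mu e_\mu)-\Psi(u)]
+\sum_{\mu\in\Ev}[\Psi(u+w_\mu e_\mu)-\Psi(u)].
\]
Two cases are immediate:
\[
\mathcal L_w(\lambda\cdot u)=\lambda\cdot(w-u),\qquad
\mathcal L_w(\tfrac12u\cdot Ju)=(w-u)\cdot Ju .
\]

The third is $\Psi_0=\sum_{\mu\in\Ev}\gamma_\mu B_\mu[\psi]
=\sqrt{n/N}\sum_iy_i\psi(x_i)$, where $y=x[\gamma1_\Ev]$. Drawing an even
$\mu$ changes $(x,y)$ by $(w_\mu,-\gamma_\mu)\eta^\mu/\sqrt n$. Drawing an
odd $\mu$ changes it by $(-u_\mu,\gamma_\mu)\eta^\mu/\sqrt n$. Taylor's
formula gives
\begin{align*}
\mathcal L_w[y\psi(x)]={}&-y\,(1+\mathcal N)\psi(x)
+\frac{\psi'(x)}n\sum_{\mu\ne\nu\in\Ev}\gamma_\mu w_\nu\eta^\mu\eta^\nu\\
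&+\frac1{\sqrt n}\sum_{\mu\in\Od}\gamma_\mu\eta^\mu
\psi\Big(x-\frac{\eta^\mu u_\mu}{\sqrt n}\Big)+F,
\end{align*}
with $|F|\le C(1+|y|)\big(n^{-1/2}+\big|\|\eta\|^2/P-1\big|\big)$. For fixed
$\gamma,u,w$, the left side and the three displayed terms have mean exactly
zero, because $x$ and $y$ always involve disjoint columns. So $F$ is centred.
It is also linear in $\gamma$, and Lemma~\ref{l3} applies with $\delta=o(1)$.
Uniformly in $u,w$,
\[
\mathcal L_w\Psi_0=-\sum_{\mu\in\Ev}\gamma_\mu B_\mu[(1+\mathcal N)\psi]
+Q+R[\psi]+o(P).
\]
Since $\gamma\cdot Ju=\sum_{\mu\in\Ev}\gamma_\mu B_\mu[x]+R[x]$, we obtain
\[
S(u,w)=\mathcal L_w\big(\lambda\cdot u+\tfrac\theta2u\cdot Ju-\Psi_0\big)
+(\lambda+qJ\gamma)\cdot u+o(P).
\]
Average with $w=w'$, and replace $w'$ by $W$ using the Lipschitz bound.
\end{proof}

\subsection{Counting the score patterns}

\begin{lemma}\label{l6}
Let $K$ be a sufficiently large constant, and fix $\Od$ with
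$\big||\Od|-n\big|\le n^{2/3}$. Outside an event of probability
$O(e^{-cn^{1/3}})$, every $u$ with support $\Od$ satisfies
$S(u,W(u))\le-n/50$.
\end{lemma}

\begin{proof}
The $h_\mu$ are independent and asymptotically standard Gaussian. By
Hoeffding's inequality we may assume that the sums of $\gamma_\mu^2$ over
$\Od$ and over $\Ev$ are $n\E\gamma(Z)^2+o(n)\le n+o(n)$, and that
$\sum_\Ev\ln M(h_\mu)=n\E\ln M(Z)+o(n)$. Let $\mathcal G$ be the event that
these facts and our uniform estimates hold. We bound
$\sum_u\E[e^{S}1_{\mathcal G}]$, writing $S=S_\Ev+Y$. The term $Y$ involves
only the odd columns.

{\em Even columns.} Fix $u$ and the odd columns, and reveal the even columns
in order. Both $\gamma_\mu$ and $W_\mu$ are known once column $\mu$ is
revealed. Let $y_i^<$ and $z_i^<$ be $x_i[\gamma]$ and $x_i[W]$, restricted
to the even columns before $\mu$. Then $Q=\sum_{\mu\in\Ev}Q_\mu$, with
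\[
Q_\mu=\frac1{\sqrt N}\sum_i\eta_i^\mu\psi'(x_i)(\gamma_\mu z_i^<+W_\mu y_i^<).
\]
Column $\mu$ therefore enters through $h_\mu$ and five linear forms
$N^{-1/2}\sum_i\eta_i^\mu t_i$, with known coefficients
\[
t_i=\sgn x_i,\quad G(x_i),\quad x_i,\quad
\psi'(x_i)y_i^<,\quad\psi'(x_i)z_i^< .
\]
All coefficients are $O(\sqrt P)=o(\sqrt N)$. On $\mathcal G$,
Lemma~\ref{l3} gives the covariance matrix of the five forms up to $o(1)$.
Two of the first three, with functions $\phi,\tilde\phi$, have covariance
$\E[\phi(Z)\tilde\phi(Z)]$. The first three are uncorrelated with the last
two. The last two have covariance $V/n$ times the Gram matrix of
$(\gamma_\nu)$ and $(W_\nu)$ over the earlier even columns. All five are
exactly uncorrelated with $h_\mu$. Whether these estimates hold at step $\mu$
is determined by the earlier columns.

For $|\tau|\le2$ put
\begin{align*}
v_\mu&=\frac Vn\sum_{\nu\in\Ev,\ \nu<\mu}(\gamma_\mu W_\nu+W_\mu\gamma_\nu)^2,\\
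F_\mu&=\frac1{M(h_\mu)}\exp\Big\{\gamma_\mu B_\mu[G]+\theta W_\mu B_\mu[x]
+(\lambda_\mu+\tau\gamma_\mu)W_\mu-Q_\mu
-\frac{v_\mu+\tau^2\gamma_\mu^2}2\Big\}.
\end{align*}
Suppose first that the six variables are exactly Gaussian with these
covariances. Integrating the last two forms cancels $v_\mu/2$. Tilting by
$\gamma B[G]\pm\theta B[x]$ shifts $B[\sgn]$ by $\gamma\pm1/4$, so
\[
\E\big[e^{\gamma B[G]\pm\theta B[x]}\,1_{\{W=\pm1\}}\bigm|h\big]=M_\pm(h).
\]
By Eq.~(\ref{cosh}), the mean of $F_\mu$ is at most $1$.

The actual variables are uniformly sub-Gaussian and satisfy Lindeberg's
condition. The function $F_\mu$ grows at most exponentially in them, and is
continuous off a null set of the limit law. The covariances and $\tau$ range
over a compact set. Hence the conditional mean of $F_\mu$ is at most
$1+o(1)$, uniformly, whenever the covariance estimates hold. Multiplying each
$F_\mu$ by the indicator of those estimates and iterating gives
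$\E[1_{\mathcal G}\prod_\mu F_\mu\mid\text{odd columns}]\le e^{o(n)}$.

Put $\rho_e=\gamma\cdot W/n$. On $\mathcal G$ we have $|\rho_e|\le1+o(1)$ and
$\sum_\mu v_\mu\le nV(1+\rho_e^2)+o(n)$. Thus
\[
\ln\prod_\mu F_\mu\ge S_\Ev+n\big[\tau\rho_e-\tfrac12\tau^2
-\tfrac12V(1+\rho_e^2)-\E\ln M(Z)\big]-o(n).
\]
Take $\tau$ to be the multiple of $1/n$ nearest to $\rho_e$, and use $V<1$.
Summing over the $O(n)$ possible values of $\tau$ gives
\begin{equation}
\E[e^{S_\Ev}1_{\mathcal G}\mid\text{odd columns}]
\le\exp\big\{n[\tfrac12V+\E\ln M(Z)]+o(n)\big\}. \label{even}
\end{equation}

{\em Odd columns.} Condition on the $\omega_i^\mu$ with $\mu\in\Od$. This
fixes $\gamma_\mu$ and $(\eta_i^\mu)^2$ on $\Od$. From $\mathcal G$ we retain
only the estimate of $\sum_\Od\gamma_\mu^2$ and the last bound of
Eq.~(\ref{op}) restricted to $\Od$. We have $Y=\sqrt{n/N}\sum_iY_i$, where
the $Y_i$ are conditionally independent, centred and uniformly
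sub-exponential. Therefore, conditionally,
\[
\ln\E e^Y=\frac n{2N}\sum_i\operatorname{Var}Y_i+O(n\sqrt\alpha).
\]
Put $\rho_o=\gamma\cdot u/n$. By Eq.~(\ref{op}), for all but $o(N)$ agents
the pair $(x_i,x_i[\gamma1_\Od])$ has variances $1$ and $\E\gamma(Z)^2$ and
covariance $\rho_o$, up to $o(1)$. For these agents the central limit theorem
shows that $\operatorname{Var}Y_i$ is within $o(1)$ of the variance of
\[
y\chi(x)-\rho_o\chi'(x)-\theta(x^2-1),
\]
where $(x,y)$ is Gaussian with that covariance. Gaussian integration by parts
gives the value
\[
\E\gamma(Z)^2\,\E\chi(Z)^2+\rho_o^2\,\E\chi'(Z)^2+2\theta^2 .
\]
The cross term vanishes because $\E\chi'(Z)=0$. Hence
\begin{equation}
\E e^Y\le\exp\big\{n[\tfrac12\E\chi(Z)^2+\theta^2+\tfrac12V\rho_o^2]+o(n)\big\}.
\label{odd}
\end{equation}
Since $\gamma\cdot u$ is sub-Gaussian for uniformly random signs,
\[
\sum_ue^{nV\rho_o^2/2}\le2^{|\Od|}\Big(1-\frac Vn\sum_\Od\gamma_\mu^2\Big)^{-1/2}
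=e^{n\ln2+o(n)} .
\]

{\em The exponent.} Let $\ell(x)=-\ln\Phi(-x)$ and $I=\E\,\ell(2Z+1/4)$. As
$K\to\infty$,
\[
\E\ln M(Z)\to\ln2+\tfrac12\big(\E G(Z)^2+\theta^2\big)-I .
\]
Fix $K$ so that the error is below $0.001$. Equations~(\ref{par}),
(\ref{even}) and (\ref{odd}) give
\begin{equation}
\frac1n\ln\sum_u\E[e^S1_{\mathcal G}]
\le2\ln2+0.557+\frac{3\pi}{64}+0.001-I+o(1)\le2.092-I+o(1). \label{expo}
\end{equation}
The function $\ell$ is positive and convex. We bound $I$ from below by
Jensen's inequality on seven intervals of $Z$. The first and last numerical
rows are rounded down.
\begin{center}
\begin{tabular}{l|ccccccc}
interval&$(-1,-\frac12)$&$(-\frac12,0)$&$(0,\frac12)$&$(\frac12,1)$
&$(1,\frac32)$&$(\frac32,2)$&$(2,\infty)$\\ \hline
probability&0.1498&0.1914&0.1914&0.1498&0.0918&0.0440&0.0227\\
mean of $2Z+\frac14$&$-1.219$&$-0.240$&0.740&1.719&2.699&3.679&4.996\\
$\ell$ at the mean&0.118&0.519&1.470&3.150&5.659&9.049&15.04
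\end{tabular}
\end{center}
The sum of the products gives $I>2.129$. The right side of Eq.~(\ref{expo})
is thus below $-0.037+o(1)$, and Markov's inequality proves the lemma.
\end{proof}

\subsection{Predictability}

By Fubini's theorem and Markov's inequality, outside an event of probability
$O(e^{-cn^{1/3}})$ the conclusion of Lemma~\ref{l6} holds for all but a
fraction $o(1)$ of the sets $\Od$. In the stationary state $\Od$ is uniform.
Since $|S|\le CP$, we get $\langle S(u,W)\rangle\le-n/50+o(n)$. Now
$\|\lambda+qJ\gamma\|\le C\sqrt P$, so Lemma~\ref{l5} gives
\begin{equation}
\|\langle u\rangle\|^2\ge cP . \label{bias}
\end{equation}
By Eq.~(\ref{main}) and Jensen's inequality, $\langle X|\mu\rangle$ differs
from $N\langle\beta_\kappa u_\mu\rangle$ by $O(\sqrt N)$ in root mean square
over $\mu$. Also $\langle\|\beta_\kappa u-u/\sqrt{\pi n}\|\rangle=o(1)$. With
Eq.~(\ref{law}),
\begin{equation}
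H/\sigma^2=\|\langle u\rangle\|^2/n+o(1),
\end{equation}
which proves part (b).

\subsection{Success rates}

Since $\langle w|\mu\rangle=0$, the fixed part $\omega_i$ earns nothing, and
$r_i=-\langle w\eta_i^\mu s_i\rangle/\sqrt2$. By Bessel's inequality, the
coins contribute to $(r_i)$ a vector of norm at most $1$. Its root mean
square over the agents is $o(P^{-1/2})$. The rest is
$-\langle\sgn(\eta_i\cdot U)\,\eta_i\cdot\bar w\rangle/(\sqrt2P)$, where
$\bar w_\mu=-\E_c\sgn X_\mu(U)$. By Eq.~(\ref{op}), the root mean square of
the $r_i$ is at most $C/\sqrt P$. By Lemma~\ref{l4}, Eq.~(\ref{op}) and
Cauchy--Schwarz,
\begin{equation}
r_i=\frac1{2\sqrt P}\big\langle(x_i-z_i)\sgn x_i\big\rangle+o(P^{-1/2}),
\qquad z_i=x_i[W], \label{loss}
\end{equation}
with the error measured in mean absolute value over $i$. Lemma~\ref{l3} and
the central limit theorem give the mean loss $(1+o(1))/\sqrt{2\pi P}$.

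Choose a sign vector $f$ with
$f\cdot\langle u\rangle=\sum_\mu|\langle u_\mu\rangle|$. The variable
$\zeta_i=\eta_i\cdot f/\sqrt P$ measures the alignment of agent $i$ with the
bias. Put $\rho=f\cdot u/\sqrt{nP}$ and $\rho'=f\cdot W/\sqrt{nP}$. By
Eq.~(\ref{bias}), $\langle\rho\rangle\ge c$.

For $|\kappa-n|\le n^{2/3}$, Lemma~\ref{l3} lets us replace the population
mean of $(x_i-z_i)\sgn x_i\cos\zeta_i$ by a Gaussian mean, uniformly in
$f,u,W$. The Gaussians $x,z,\zeta$ are standard, $x$ and $z$ are independent,
and $\zeta$ has covariances $\rho,\rho'$ with them. Integration by parts gives
\[
\E[(x-z)\sgn x\cos\zeta]=\sqrt{2/\pi}\,e^{-(1-\rho^2)/2}+(\rho'-\rho)k(\rho),
\]
where $k(\rho)=e^{-(1-\rho^2)/2}\,\E\sin(\rho|Z|)$. If $\Psi$ is a primitive
of $k$, evaluated at $\rho$, then
$\mathcal L_W\Psi=(\rho'-\rho)k(\rho)+O(1/P)$. Replacing $W$ by $w'$ as
before, we see that this term has time average $o(1)$. With
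$\varphi_i=\cos\zeta_i-e^{-1/2}$, Eq.~(\ref{loss}) now yields
\begin{equation}
\frac1N\sum_i\varphi_ir_i=\frac{e^{-1/2}}{\sqrt{2\pi P}}
\big[\langle e^{\rho^2/2}\rangle-1+o(1)\big]\ge\frac c{\sqrt P}. \label{corr}
\end{equation}

It remains to show that $\varphi$ is nearly unrelated to the Hamming
distance. For fixed $f$,
$\E[\varphi\mid d]=\cos^d(\sqrt{2/P})-e^{-1/2}$, which tends to zero in mean.
Let $\bar\varphi_i$ be the average of $\varphi$ over the agents with Hamming
distance $d_i$. Apply Lemma~\ref{l3} to $\varphi\,t(d)$, for all sign vectors
$f$ and all $t:\{0,\dots,P\}\to\{\pm1\}$. This shows that $\bar\varphi$ has
mean absolute value $o(1)$, hence root mean square $o(1)$. We may therefore
replace $\varphi$ by $\varphi-\bar\varphi$ in Eq.~(\ref{corr}). This vector
has bounded entries and is orthogonal to every $(g(d_i))$. Cauchy--Schwarz
proves part (c) and completes the proof of Theorem~\ref{t2}.

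\section{Networked agents}

Connected agents may pool their strategies \cite{Gourley,Lo1}. Fix a graph on
the agents, independent of the strategies, with degrees $k_i\le k$. Each
agent uses a best-scoring strategy among her own and those of her neighbours,
with ties broken uniformly and independently. Histories are random as before.
Write $\beta_\kappa^{(s)}$ for the quantity in Eq.~(\ref{srt}).

\begin{theorem}\label{t3}
Theorem~\ref{t1} holds for this game, with constants depending also on $k$,
and with $\beta_\kappa=N^{-1}\sum_i\beta_\kappa^{(s(k_i+1))}$. Consequently
Eq.~(\ref{law}) holds with $e_s$ replaced by $N^{-1}\sum_ie_{s(k_i+1)}$.
\end{theorem}

\begin{proof}
Divide the agents into at most $(k+1)(k^2+1)$ classes, so that the members of
a class have equal degrees and disjoint closed neighbourhoods. Within a
class, the pools of strategies are independent and identically distributed.
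The proof of Lemma~\ref{l1} applies to each class, and we add the resulting
bounds. Lemma~\ref{l2} holds for each pool size, hence for the population
average of $b$. The rest of the proof is unchanged.
\end{proof}

Since $e_s$ increases strictly with $s$, any positive density of such links
raises the leading coefficient of the variance.

The model of Anghel {\em et al.} \cite{Anghel} is different, because its
agents copy the neighbour with the best record of predictions. It is not
covered by Theorem~\ref{t3}. Its analysis at small $m$ \cite{Lo2,CHJ} starts
from the ranking of unconnected agents by Hamming distance.
Theorem~\ref{t2}(c) shows that this starting point is not available at large
$m$ and small $\alpha$ with random histories.

\section{Summary}

We have analysed the stationary state of the MG with $\pm1$ scoring and
random histories at small $\alpha$. The strategy-ranking formula for the size
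of the crowd holds with error $O(\sqrt N)$ for every memory, also when
strategies are shared on a network of bounded degree. For two strategies and
large memory, the even time steps are nearly deterministic and leave a
permanent bias in the scores. This bias makes $H$ comparable to $\sigma^2$,
and creates differences in success that the Hamming distance cannot explain.

Three questions remain open. We have not computed the limit of $H/\sigma^2$.
Our thresholds in $\alpha$ are small unspecified constants, so the results do
not reach the phase transition. Finally, the proofs use the independence of
successive histories throughout. Simulations indicate that real histories
change the variance at small $\alpha$ \cite{Ho}, and we make no claim about
that case.

\end{document}
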